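\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\title{Refuted Hypotheses Can Stabilize Unstable Equilibria:\\ A Sharp Information Threshold for\\ Distributed Non-Bayesian Learning in Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the algorithm of Huang, Lei and Hong, in which networked agents learn a cost parameter by tempered updating and adjust their strategies by best response. The beliefs converge to the truth, and we ask whether the strategies therefore avoid Nash equilibria that are linearly unstable in the true game. They need not. A hypothesis whose probability tends to zero can hold the agents at any equilibrium of a smooth strongly convex game, provided that the network divergence $Z$ against it is below one nat. We then determine how much information excludes this. From the eigenvalues at an unstable equilibrium we compute a number $Z^*$, and prove that for $Z>Z^*$ and small step sizes the equilibrium is avoided from almost every initialization. With scalar strategies, $Z^*$ cannot be lowered at any hyperbolic interior equilibrium. If the false cost functions have $\beta$-H\"older gradients, the threshold becomes $(1-\beta)Z^*$.
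\end{abstract}

\section{Introduction}
Traders, drivers and robots often have to compete before they know the environment that determines their costs. Learning dynamics for such games couple the estimation of a parameter with the adjustment of strategies. The estimate may come from a central Bayesian platform \cite{wu}, or the agents may form their own beliefs over a network \cite{eksin}. Building on non-Bayesian social learning \cite{jadbabaie,lalitha}, Huang, Lei and Hong \cite{hlh} proposed a distributed scheme in which a single step size serves both as the exponent of the likelihood and as the weight of the best response. They proved convergence to the true parameter and the true Nash equilibrium, assuming that best-response dynamics converges globally. Their belief rule has since been applied to distributed optimization \cite{yang}.

Without global convergence, one has to ask which equilibria can be limits. Since the false hypotheses are eventually refuted, one expects the same answer as under complete information, namely that linearly unstable equilibria are avoided. There are two main types of avoidance theorems. The first needs noise that excites the unstable directions \cite{pemantle,raimond}. The second uses a generic initialization and a center-stable set of lower dimension; see \cite{panageas} and the recent non-autonomous and pathwise theorems \cite{musat,qiu}. Neither settles the question for the convex costs of \cite{hlh}. The noise reaches the strategies only through the beliefs and need not excite any direction. The perturbation caused by the false hypotheses tends to zero uniformly, but its Lipschitz constant need not.

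In this paper, we show that the expected answer is false and find the threshold above which it is true. Let $s$ be the accumulated step size. A false hypothesis has probability about $e^{-Zs}$, where $Z$ is the agents' average Kullback--Leibler divergence against it. If its cost has a kink, such as a transaction cost, or pushes against a constraint, it dictates the best response in a region of width about $e^{-Zs}$. Agents who aim at a fixed target approach it like $e^{-s}$, so for $Z<1$ they can stay in that region forever. Our contributions are the following.
\begin{itemize}
\item Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of the true best-response dynamics at an unstable equilibrium, and let $Z^*$ solve
\[\sum_{\re\lambda_j>0}Z^*+\sum_{\re\lambda_j\le0}\min\{Z^*,|\re\lambda_j|\}=d.\]
We prove that the equilibrium is avoided when $Z>Z^*$, without differentiability of the false costs. For $\beta$-H\"older gradients, $Z>(1-\beta)Z^*$ suffices (Theorem \ref{thm:avoid}).
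\item For $Z<1-\beta$, one false hypothesis can make any equilibrium the limit from every initial profile, with probability as close to one as desired (Theorem \ref{thm:one}). Consequently, better signals can destroy convergence.
\item For scalar strategies, we stabilize every hyperbolic unstable interior equilibrium for all $Z<(1-\beta)Z^*$, with suitable step sizes. The threshold is thus exact in each such game (Theorem \ref{thm:sharp}).
\end{itemize}

Several ingredients have precedents. Fudenberg, Kreps and Levine \cite{fkl} showed in a static setting that small doubts about payoffs defeat equilibrium refinements. Volume arguments were used to exclude mixed equilibria of finite games in \cite{swenson,flokas}. Our covering estimate adapts the counting behind stabilization and estimation entropy \cite{colonius,liberzon}. Our constructions use exact penalties \cite{bertsekas} and Mirsky's theorem on matrices with prescribed diagonal and spectrum \cite{mirsky}.

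\medskip
\noindent{\bf Notations}. We write $|\cdot|$ for Euclidean and operator norms, $\vol$ for Lebesgue outer measure, and $\Delta(\Theta)$ for the probability vectors on $\Theta$. Logarithms are natural, and eigenvalues are counted with multiplicity. The gradient in $x_i$ is $\nabla_i$. The constant $C$ may change from line to line and never depends on time.

\section{Problem Formulation}
There are $N\ge2$ agents. Agent $i$ chooses $x_i$ in a compact convex set $\X_i\subset\R^{d_i}$ with nonempty interior. Put $\X=\prod_i\X_i$ and $d=\sum_id_i$. The mean cost $u_i(x,\theta)$ depends on a parameter in a set $\Theta$ of $M\ge2$ elements, whose true value is $\theta^*$. Agent $i$ observes a realized cost $y_i$ with density $f_i(y_i|x,\theta^*)$. For $\theta\ne\theta^*$, the network divergence is
\[Z_\theta(x)=\frac1N\sum_{i=1}^ND_{KL}\big(f_i(\cdot|x,\theta^*)\,\|\,f_i(\cdot|x,\theta)\big),\qquad\text{and}\qquad Z(x)=\min_{\theta\ne\theta^*}Z_\theta(x).\]

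\begin{assumption}\label{a:signal}
At time $t$ and profile $x$, the realized costs are $Y_i(x,\omega_t)$, where the $\omega_t$ are i.i.d. The vectors $\Lambda_i(x,\omega)\in\R^{M-1}$ with entries
\[\log\frac{f_i(Y_i(x,\omega)|x,\theta^*)}{f_i(Y_i(x,\omega)|x,\theta)},\qquad\theta\ne\theta^*,\]
are bounded by a constant $L$ and are $L$-Lipschitz in $x$.
\end{assumption}
This holds, for instance, for Lipschitz costs with additive Laplace or logistic noise. It makes each $Z_\theta$ continuous.

\begin{assumption}\label{a:id}
$Z(x)>0$ for all $x\in\X$.
\end{assumption}
This identifiability condition is implied by the one in \cite{hlh}. It ensures that none of the effects below comes from incomplete learning. The agents communicate with weights $W=[w_{ij}]$.

\begin{assumption}\label{a:net}
$W$ is doubly stochastic and $\lambda_W:=|W-\frac1N\mathbf 1\mathbf 1^\top|<1$.
\end{assumption}
The inequality holds on a connected graph with positive self-weights. Finally, for $\mu\in\Delta(\Theta)$ define the best response
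\[B_i(x,\mu)=\arg\min_{b\in\X_i}\sum_{\theta}\mu(\theta)u_i(b,x_{-i},\theta),\]
which does not depend on $x_i$. We write $B(x)=(B_i(x))_i$ for the best responses under the point mass at $\theta^*$. An \emph{equilibrium} always means a Nash equilibrium of the true game, that is, a fixed point of $B$.

\begin{assumption}\label{a:cost}
Each $u_i(\cdot,\theta)$ is continuous, and strictly convex in $x_i$. Each $B_i$ is Lipschitz on $\X\times\Delta(\Theta)$.
\end{assumption}
We make no assumption on the convergence of $\dot x=B(x)-x$. Our problem is to decide when an unstable rest point of this equation can be the limit of the learning process.

\section{Algorithm Design}
We keep the design of \cite{hlh}, except that the common prior need not be uniform.
\begin{algorithm}\label{alg}
Choose $x^{(0)}\in\X$ and a full-support prior $\mu^{(0)}$, and set $\mu_i^{(0)}=\mu^{(0)}$. At each time $t\ge0$, agent $i$ performs two updates.

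\noindent{\bf Belief Update:} temper the likelihood, then pool with the neighbors,
\[b_i^{(t)}(\theta)\propto f_i(y_i^{(t)}|x^{(t)},\theta)^{\alpha_t}\mu_i^{(t)}(\theta),\qquad \mu_i^{(t+1)}(\theta)\propto\prod_{j}b_j^{(t)}(\theta)^{w_{ij}}.\]
{\bf Strategy Update:} move toward the best response,
\[x_i^{(t+1)}=(1-\alpha_t)x_i^{(t)}+\alpha_tB_i(x^{(t)},\mu_i^{(t+1)}).\]
\end{algorithm}

\begin{assumption}\label{a:step}
The sequence $\alpha_t\in(0,1)$ is non-increasing, $s_t:=\sum_{\tau<t}\alpha_\tau\to\infty$, and $\sum_t\alpha_t^2<\infty$.
\end{assumption}

Let $\ell_i^{(t)}\in\R^{M-1}$ have entries $\log(\mu_i^{(t)}(\theta)/\mu_i^{(t)}(\theta^*))$, with common initial value $\ell^{(0)}$. A bar denotes the average over agents. Put $\tilde\ell=(\ell_i-\bar\ell)_i$, $\Lambda=(\Lambda_i)_i$ and $\tilde W=(W-\frac1N\mathbf 1\mathbf 1^\top)\otimes I$. The belief update is equivalent to
\begin{equation}\label{eq:log}
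\bar\ell^{(t+1)}=\bar\ell^{(t)}-\alpha_t\bar\Lambda(x^{(t)},\omega_t),\qquad
\tilde\ell^{(t+1)}=\tilde W\big(\tilde\ell^{(t)}-\alpha_t\Lambda(x^{(t)},\omega_t)\big).
\end{equation}

\section{Main Results}
We first estimate the beliefs. We then prove avoidance above the threshold and convergence below it.

\subsection{Belief Convergence}
The following lemma refines the rate in \cite[Theorem 3]{hlh} and does not need the strategies to converge.
\begin{lem}\label{lem:belief}
Let Assumptions \ref{a:signal}--\ref{a:step} hold, and put
\[R=\sup_{t,i,\theta\neq\theta^*}\Big|\ell_i^{(t)}(\theta)-\ell^{(0)}(\theta)+\sum_{\tau<t}\alpha_\tau Z_\theta(x^{(\tau)})\Big|.\]
Then $\mathbb E R^2\le C(1+\sum_t\alpha_t^2)$, where $C$ depends only on $N,M,L,\lambda_W$. In particular, $\mu_i^{(t)}(\theta^*)\to1$ almost surely.
\end{lem}
\begin{proof}
By \eqref{eq:log}, $|\tilde\ell^{(t)}|\le\sqrt NL/(1-\lambda_W)$. With $\bar\ell$ in place of $\ell_i$, the expression inside the absolute value is a martingale with increments bounded by $2L\alpha_t$. Doob's inequality gives the bound. The last claim follows from $\min_\X Z>0$ and $s_t\to\infty$.
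\end{proof}

\subsection{Avoidance of Unstable Equilibria}
Let $\beta\in[0,1)$. We call an equilibrium $x^*$ \emph{$\beta$-regular} if there is a matrix $J$, with block rows $J_i$ and zero diagonal blocks, such that
\begin{equation}\label{eq:reg}
|B_i(x,\mu)-B_i(x',\mu)-J_i(x-x')|\le o(1)|x-x'|+C\epsilon|x-x'|^\beta
\end{equation}
as $x,x'\to x^*$ in $\X$ and $\epsilon:=1-\mu(\theta^*)\to0$. For $\beta=0$ this is a condition on the true game alone.

\begin{lem}\label{lem:reg}
Let Assumption \ref{a:cost} hold.

(i) If $B$ is the restriction of a $C^1$ map near $x^*$, then $x^*$ is $0$-regular.

(ii) Let $x^*$ be interior, and let the true costs be $C^2$ near $x^*$ with $\nabla_{ii}^2u_i(x^*,\theta^*)$ positive definite. Then (i) applies. If moreover $\beta>0$ and all $\nabla_iu_i(\cdot,\theta)$ are $\beta$-H\"older near $x^*$, then $x^*$ is $\beta$-regular.
\end{lem}
\begin{proof}
Part (i) follows from $|B_i(x,\mu)-B_i(x)|\le C\epsilon$, with $J=DB(x^*)$. In (ii), $B$ is $C^1$ near $x^*$ by the implicit function theorem. The points $b=B_i(x,\mu)$ and $b'=B_i(x',\mu)$ tend to $x_i^*$ and satisfy $|b-b'|\le C|x-x'|$. Subtracting their first-order conditions gives
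\[\nabla^2_{ii}u_i(x^*,\theta^*)(b-b')+\nabla^2_{i,-i}u_i(x^*,\theta^*)(x_{-i}-x'_{-i})=o(|x-x'|)+O(\epsilon|x-x'|^\beta),\]
which yields \eqref{eq:reg}.
\end{proof}

Put $A=J-I$, so that $\tr A=-d$. The equilibrium is \emph{unstable} if $A$ has an eigenvalue with positive real part, and \emph{hyperbolic} if it has none on the imaginary axis. For any real square matrix $A$ with eigenvalues $\lambda_j$, define
\[H_A(z)=\sum_{\re\lambda_j>0}z+\sum_{\re\lambda_j\le0}\min\{z,|\re\lambda_j|\},\qquad z\ge0.\]
At an unstable equilibrium, $H_A$ increases strictly and continuously from $0$ to $\infty$. We define $Z^*$ by
\begin{equation}\label{eq:threshold}
H_A(Z^*)=d.
\end{equation}
Since $H_A(z)\le dz$, we have $Z^*\ge1$, with equality exactly when no $\re\lambda_j$ lies in $(-1,0]$. Since $\sum_{\re\lambda_j\le0}|\re\lambda_j|>d$, we have $H_A(z)\ge z+\min\{z,d\}$, and so $Z^*\le d/2$.

The proof of avoidance compares two volume estimates. The first says that Algorithm \ref{alg} cannot contract volume at a rate above $d$, whatever the false costs are. The disagreement $\tilde\ell$ contracts much faster, so we eliminate it and work with $v^{(t)}=(x^{(t)},\bar\ell^{(t)})$. For two runs with the same noise sequence, $\Delta$ denotes the difference of corresponding quantities.

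\begin{lem}\label{lem:vol}
Let Assumptions \ref{a:signal}--\ref{a:step} hold. There is $\bar\alpha>0$, depending only on $N,M,d,L,\lambda_W$ and the Lipschitz constants of the $B_i$, with the following property. If $\alpha_0\le\bar\alpha$, there is $c>0$ such that, for every noise sequence and every compact set $S$ of initial values, the map $\Phi_t:v^{(0)}\mapsto v^{(t)}$ satisfies
\[\vol\Phi_t(S)\ge c\,e^{-ds_t}\vol S\qquad\text{for all }t.\]
Moreover, $|\Delta\ell_i^{(t+1)}|\le C|\Delta v^{(t)}|$.
\end{lem}
\begin{proof}
Extend $B_i$ and $\Lambda_i$ to $x\in\R^d$ by composing with the projection onto $\X$. Since $\X$ is a product, $B_i$ remains independent of $x_i$. Let $\mathsf m$ be the Lipschitz map that sends log-ratios to beliefs.

We show by induction that $\tilde\ell^{(t)}=\Gamma_t(v^{(t)})$ for a map $\Gamma_t$ on $\R^{d+M-1}$ with Lipschitz constant $\nu_t\le1$. Start with $\Gamma_0=0$. Given $\Gamma_t$, the map
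\[p_t(v)=\tilde W\big(\Gamma_t(v)-\alpha_t\Lambda(x,\omega_t)\big),\qquad v=(x,\bar\ell),\]
has Lipschitz constant at most $\lambda_W(\nu_t+C\alpha_t)$. By \eqref{eq:log},
\begin{equation}\label{eq:own}
\ell_i^{(t+1)}=l_{t,i}(v^{(t)}),\qquad l_{t,i}(v):=\bar\ell-\alpha_t\bar\Lambda(x,\omega_t)+p_{t,i}(v).
\end{equation}
Hence $v^{(t+1)}=\Psi_t(v^{(t)})$, where $\Psi_t=\mathrm{id}+\alpha_tF_t$ and
\[F_t(v)=\Big(\big(B_i(x,\mathsf m(l_{t,i}(v)))-x_i\big)_i,\ -\bar\Lambda(x,\omega_t)\Big).\]
The map $F_t$ is $C_0$-Lipschitz, with $C_0$ depending only on the data in the statement. If $C_0\bar\alpha\le1/2$, then $\Psi_t$ is a bijection whose inverse is $(1-C_0\bar\alpha)^{-1}$-Lipschitz. Set $\Gamma_{t+1}=p_t\circ\Psi_t^{-1}$. For $\bar\alpha$ small enough,
\[\nu_{t+1}\le\tfrac12(1+\lambda_W)(\nu_t+C\alpha_t)\le1.\]
This completes the induction, and \eqref{eq:own} gives the last claim of the lemma. The recursion also bounds $(\nu_t)$ by the convolution of $(C\alpha_t)$ with a geometric sequence. Thus $\sum_t\nu_t^2<\infty$.

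By Rademacher's theorem, $F_t$ is differentiable almost everywhere. Its last component does not depend on $\bar\ell$. The term $B_i(x,\mathsf m(l_{t,i}(v)))$ depends on $x_i$ only through $l_{t,i}$, so it is $C(\nu_t+\alpha_t)$-Lipschitz in $x_i$. Therefore $\tr DF_t\ge-d-C(\nu_t+\alpha_t)$, and
\[\log\det D\Psi_t\ge\alpha_t\tr DF_t-C\alpha_t^2\ge-d\alpha_t-C(\alpha_t\nu_t+\alpha_t^2).\]
The error terms are summable. The change of variables formula for bi-Lipschitz maps finishes the proof.
\end{proof}

The second estimate bounds the volume occupied by trajectories that stay near a rest point under small forcing. The forcing may depend on the trajectory in any way.

\begin{lem}\label{lem:cover}
Let Assumption \ref{a:step} hold. Let $A$ be a real $n\times n$ matrix, $z>0$, $r_t=e^{-zs_t}$ and $\eta_t\to0$. Consider a uniformly bounded family of sequences in $\R^n$. Suppose that, from some common time on, the difference $\Delta_t$ of any two members satisfies
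\begin{equation}\label{eq:pair}
|\Delta_{t+1}-(I+\alpha_tA)\Delta_t|\le\eta_t\alpha_t(|\Delta_t|+r_t).
\end{equation}
Then the set $S_t$ of their positions at time $t$ satisfies $\liminf_t s_t^{-1}\log\vol S_t\le-H_A(z)$.
\end{lem}
\begin{proof}
Split $\R^n=E^+\oplus E^-$ into the spectral subspaces for $\re\lambda>0$ and $\re\lambda\le0$. A change of inner product affects neither the hypothesis nor the conclusion. We may thus assume that the splitting is orthogonal and that, for some $a>0$ and all small $\alpha$, the map $I+\alpha A$ expands every vector of $E^+$ by at least $1+a\alpha$ and has norm at most $1+a\alpha/2$ on $E^-$.

\noindent{\bf Step 1}: The unstable coordinates. We claim that for all large $t$ and all pairs,
\begin{equation}\label{eq:cone}
D_t:=|\Delta_t^+|-|\Delta_t^-|\le r_t/3.
\end{equation}
If $D_t>r_t/3$, then $|\Delta_t|+r_t\le5|\Delta_t^+|$. Once $\eta_t\le a/40$, inequality \eqref{eq:pair} gives
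\[D_{t+1}\ge D_t+\alpha_t(a/2-10\eta_t)|\Delta_t^+|\ge(1+a\alpha_t/4)D_t>r_{t+1}/3.\]
Iterating yields $D_t\to\infty$, which contradicts boundedness.

\noindent{\bf Step 2}: Counting. Fix $T>0$ and let $t_k$ be the first time with $s_{t_k}\ge kT$, so that $s_{t_k}-kT\to0$. Write $\rho_k=r_{t_k}$. If $|\Delta_{t_k}|\le\rho_k$, Gronwall's inequality gives $|\Delta_t|\le C_T\rho_k$ for $t_k\le t\le t_{k+1}$. The product of the matrices $I+\alpha_tA$ over this block tends to $e^{TA}$. Hence, uniformly over such pairs,
\begin{equation}\label{eq:block}
\Delta_{t_{k+1}}/\rho_{k+1}=e^{T(A+zI)}\Delta_{t_k}/\rho_k+o(1)\qquad(k\to\infty).
\end{equation}
Let $\sigma_j$ be the singular values of $e^{T(A+zI)}$ on $E^-$. Take a subfamily of diameter at most $\rho_k$ at time $t_k$, with $k$ large. By \eqref{eq:block}, its projection on $E^-$ at time $t_{k+1}$ lies in a box with half-sides $(\sigma_j+1)\rho_{k+1}$. Cut this box into at most
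\[P_T=C\prod_j\max\{1,\sigma_j\}\]
pieces of diameter at most $\rho_{k+1}/3$, where $C$ depends only on $n$. By \eqref{eq:cone}, the members in one piece have diameter at most $\rho_{k+1}$ in $\R^n$.

Start from a finite partition at a large index $k_0$. By induction, $S_{t_k}$ is covered by $O(P_T^k)$ sets of diameter $\rho_k$. The limit inferior in the statement is therefore at most $T^{-1}\log P_T-nz$. The product $\prod_j\max\{1,\sigma_j\}$ is the largest norm of an exterior power of $e^{T(A+zI)}|_{E^-}$. By Gelfand's formula,
\[\lim_{T\to\infty}T^{-1}\log P_T=\sum_{\re\lambda_j\le0}\max\{0,z+\re\lambda_j\}=nz-H_A(z).\qedhere\]
\end{proof}

Combining the two estimates gives the first main result.

\begin{thm}\label{thm:avoid}
Let Assumptions \ref{a:signal}--\ref{a:step} hold with $\alpha_0\le\bar\alpha$. Let $x^*$ be a $\beta$-regular unstable equilibrium with
\[Z(x^*)>(1-\beta)Z^*.\]
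Then $P\{x^{(t)}\to x^*\}=0$ for Lebesgue-almost every $(x^{(0)},\mu^{(0)})$. If the $\Lambda_i$ do not depend on $x$, this holds for every full-support prior and almost every $x^{(0)}$.
\end{thm}
\begin{proof}
Suppose the first assertion fails. By Lemma \ref{lem:belief} and Fubini's theorem, there are a noise sequence and a set $S$ of initial values $v^{(0)}$, of positive measure, on which
\[x^{(t)}\to x^*,\qquad \ell_i^{(t)}(\theta)/s_t\to-Z_\theta(x^*)\quad\text{for all }i\text{ and }\theta\ne\theta^*.\]
By Egorov's theorem we may take $S$ compact and the convergence uniform. All estimates below are uniform on $S$.

Choose $z>Z^*$ with $\zeta:=(1-\beta)z<Z(x^*)$. Put $r_t=e^{-zs_t}$ and $q^{(t)}=e^{-\zeta s_t}\bar\ell^{(t)}$. Then $q^{(t)}\to0$, and
\[\epsilon_t:=\sup_S\max_i\sum_{\theta\ne\theta^*}\exp\ell_i^{(t+1)}(\theta)=o(e^{-\zeta s_t})=o(r_t^{1-\beta}).\]
Consider two runs starting in $S$. We have $|D\mathsf m(\ell)|\le C\sum_\theta e^{\ell(\theta)}$, and this bound is convex in $\ell$. The mean value inequality and Lemma \ref{lem:vol} thus give
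\[|\Delta\mu_i^{(t+1)}|\le C\epsilon_t|\Delta v^{(t)}|=o\big(|\Delta x^{(t)}|+|\Delta q^{(t)}|\big).\]
Also $\epsilon_t|\Delta x^{(t)}|^\beta=o(r_t+|\Delta x^{(t)}|)$, because $r^{1-\beta}y^\beta\le r+y$ for $r,y\ge0$. By \eqref{eq:reg}, the Lipschitz dependence of $B_i$ on $\mu$, and \eqref{eq:log},
\begin{align*}
\Delta x^{(t+1)}&=(I+\alpha_tA)\Delta x^{(t)}+\alpha_t\,o\big(|\Delta x^{(t)}|+|\Delta q^{(t)}|+r_t\big),\\
\Delta q^{(t+1)}&=e^{-\zeta\alpha_t}\big(\Delta q^{(t)}-\alpha_te^{-\zeta s_t}\Delta\bar\Lambda\big)
=(1-\zeta\alpha_t)\Delta q^{(t)}+\alpha_t\,o\big(|\Delta x^{(t)}|+|\Delta q^{(t)}|\big).
\end{align*}
Lemma \ref{lem:cover} therefore applies to the sequences $(x^{(t)},q^{(t)})$ with the matrix $\mathrm{diag}(A,-\zeta I)$. As $\zeta\le z$, their positions $S_t$ satisfy
\[\liminf_t s_t^{-1}\log\vol S_t\le-H_A(z)-(M-1)\zeta.\]
On the other hand, Lemma \ref{lem:vol} gives
\[\vol S_t=e^{-(M-1)\zeta s_t}\vol\Phi_t(S)\ge c\,e^{-(d+(M-1)\zeta)s_t}\vol S.\]
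Hence $H_A(z)\le d$, which contradicts $z>Z^*$.

If the $\Lambda_i$ do not depend on $x$, all runs with the same prior and noise have the same beliefs. The strategy update is then a map $\mathrm{id}+\alpha_tF_t$ of $x$ alone, with $\tr DF_t=-d$ almost everywhere. The same argument applies with the coordinate $q$ deleted.
\end{proof}

\begin{remark}
If the gradients in Lemma \ref{lem:reg}(ii) are Lipschitz, then $\beta$ can be taken arbitrarily close to $1$, and every $Z>0$ suffices. In general, avoidance can be enforced by design. Using the exponent $\gamma\alpha_t$ in the belief update replaces $\Lambda_i$ by $\gamma\Lambda_i$ and $Z$ by $\gamma Z$ in the proofs. With small steps, $\gamma>d/(2\min_\X Z)$ is therefore enough at every $0$-regular unstable equilibrium.
\end{remark}

\subsection{Convergence to Unstable Equilibria}
We now fix the true game and add a single false hypothesis.
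\begin{assumption}\label{a:smooth}
Each $u_i(\cdot,\theta^*)$ is $C^2$ on a neighborhood of $\X$, with $\nabla^2_{ii}u_i$ positive definite on $\X$.
\end{assumption}
Let $\Theta=\{\theta^*,\theta'\}$, $K>0$ and $\beta\in[0,1)$, and define
\begin{equation}\label{eq:decoy}
u_i(x,\theta')=u_i(x,\theta^*)+g_i(x),\qquad g_i(x)=1+K|x_i-G_i(x)|^{1+\beta}.
\end{equation}
Here the target $G_i$ is Lipschitz and independent of $x_i$. For $\beta>0$, the gradient $\nabla_iu_i(\cdot,\theta')$ is $\beta$-H\"older.

Our results hold for all likelihoods satisfying Assumptions \ref{a:signal} and \ref{a:id}. Such likelihoods exist with any prescribed divergence. Indeed, let
\begin{equation}\label{eq:laplace}
y_i=u_i(x,\theta)+g_i(x)\omega_i,\qquad\omega_i\text{ with density }\tfrac p2e^{-p|\omega|}.
\end{equation}
Then $\Lambda_i=p(|\omega_i-1|-|\omega_i|)$ depends on neither $x$ nor $K$, and $Z\equiv p-1+e^{-p}$ takes every positive value as $p$ varies.

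\begin{lem}\label{lem:capture}
Let Assumption \ref{a:smooth} hold, and consider the model \eqref{eq:decoy}.

(i) If $G$ is constant, or if all $d_i=1$, then Assumption \ref{a:cost} holds.

(ii) Let $r,\eta,C_1>0$. Suppose that $G_i(x)\in\X_i$ and
\begin{equation}\label{eq:slope}
\langle\nabla_iu_i(G_i(x),x_{-i},\theta^*),\,G_i(x)-b\rangle\le C_1r|G_i(x)-b|\qquad\text{for all }b\in\X_i.
\end{equation}
If $\mu(\theta')K\eta^\beta>C_1r^{1-\beta}$, then $|B_i(x,\mu)-G_i(x)|\le\eta r$.
\end{lem}
\begin{proof}
Let $U$ be $u_i(\cdot,x_{-i},\theta^*)$ plus the convex indicator of $\X_i$, and let $\psi=\mu(\theta')K|\cdot|^{1+\beta}$. The best response minimizes $U(b)+\psi(b-c)$ with $c=G_i(x)$.

(i) For fixed $c$, changing $(x_{-i},\mu)$ changes the objective by a function of $b$ with Lipschitz constant $O(|\Delta x|+|\Delta\mu|)$. By strong convexity, the minimizer moves by at most the same order. It remains to vary $c$ when $d_i=1$. Let $b>b'$ be the minimizers for $c$ and $c'$. There are $\pi\in\partial\psi(b-c)$ and $\pi'\in\partial\psi(b'-c')$ with $-\pi\in\partial U(b)$ and $-\pi'\in\partial U(b')$. Strict convexity of $U$ gives $\pi<\pi'$. Monotonicity of $\partial\psi$ then gives $b-c\le b'-c'$. Thus $|b-b'|\le|c-c'|$.

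(ii) Let $b=B_i(x,\mu)$. Optimality of $b$, convexity of $U$ and \eqref{eq:slope} give
\[\mu(\theta')K|b-c|^{1+\beta}\le U(c)-U(b)\le C_1r|b-c|.\]
If $|b-c|>\eta r$, this implies $\mu(\theta')K\eta^\beta\le C_1r^{1-\beta}$, a contradiction.
\end{proof}

Call $x^*$ \emph{attracting} if for every $\delta\in(0,1)$ it has a neighborhood in $\X$ such that $P\{x^{(t)}\to x^*\}\ge1-\delta$ for all $x^{(0)}$ in that neighborhood and all full-support priors with $\mu^{(0)}(\theta')\ge\delta$. An attracting equilibrium violates the conclusion of Theorem \ref{thm:avoid}.

\begin{thm}\label{thm:one}
Let $x^*$ be any equilibrium, and consider \eqref{eq:decoy} with $G\equiv x^*$. Let Assumptions \ref{a:signal}--\ref{a:net}, \ref{a:step} and \ref{a:smooth} hold.

(i) If $Z(x^*)<1-\beta$, then $x^*$ is attracting, however small $K>0$ is.

(ii) If $\max_\X Z<1-\beta$, then for each $\delta$ the neighborhood can be taken to be all of $\X$ once $K\ge K_0$. The constant $K_0$ depends on the likelihoods and step sizes only through $L$, $\max_\X Z$ and an upper bound on $\sum_t\alpha_t^2$.
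\end{thm}
\begin{proof}
Translate so that $x^*=0$. Choose $\kappa\in(0,1)$ and $\varrho>0$ with $Z(x)\le(1-\beta)\kappa$ for $|x|\le\varrho$. In (ii), take $\varrho=\operatorname{diam}\X$. By Lemma \ref{lem:belief}, there is $R_0$, independent of the initialization, with $P\{R\le R_0\}\ge1-\delta$. We work on this event.

Recall that $\mu_i(\theta')\ge\frac12\min\{1,e^{\ell_i}\}$ and $s_{t+1}\le s_t+1$. So, as long as $Z(x^{(\tau)})\le(1-\beta)\kappa$ for all $\tau\le t$,
\begin{equation}\label{eq:weight}
\mu_i^{(t+1)}(\theta')\ge c_0e^{-(1-\beta)\kappa s_t},\qquad c_0=\tfrac\delta2e^{-R_0-\kappa}.
\end{equation}
Put $r_t=\varrho e^{-\kappa s_t}$ and $\eta=(1-\kappa)/\sqrt N$. Let $|x^{(0)}|\le\varrho$, and suppose that $|x^{(\tau)}|\le r_\tau$ for $\tau\le t$. The equilibrium condition says that $\langle\nabla_iu_i(0,\theta^*),b\rangle\ge0$ on $\X_i$. Hence \eqref{eq:slope} holds at $x^{(t)}$ with $r=r_t$, where $C_1$ is a Lipschitz constant of the true gradients. By \eqref{eq:weight}, Lemma \ref{lem:capture}(ii) applies provided that
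\begin{equation}\label{eq:strength}
c_0K\eta^\beta>C_1\varrho^{1-\beta}.
\end{equation}
This condition does not involve $t$. We meet it by decreasing $\varrho$ in (i) and by taking $K$ large in (ii). Then
\[|x^{(t+1)}|\le(1-\alpha_t)r_t+\alpha_t(1-\kappa)r_t=(1-\kappa\alpha_t)r_t\le r_{t+1}.\]
By induction, $|x^{(t)}|\le r_t\to0$.
\end{proof}

Theorems \ref{thm:avoid} and \ref{thm:one} match when $Z^*=1$. When $Z^*>1$, a constant target contracts too slowly. We instead leave the slowly converging directions of the true game untouched, and spread the rest of the total contraction rate $d$ evenly over the other directions.

We use the following invariant manifold theorem \cite[Section 5]{hps}. Let $F$ be a $C^1$ vector field with $F(0)=0$, and let $E$ be the spectral subspace of $DF(0)$ for the eigenvalues whose real parts lie in a given interval. Then there is a $C^1$ submanifold through $0$, with tangent space $E$ at $0$, to which $F$ is tangent near $0$. It is the intersection of a pseudo-stable and a pseudo-unstable manifold.

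\begin{thm}\label{thm:sharp}
Let Assumption \ref{a:smooth} hold with all $d_i=1$, and let $x^*$ be an interior, hyperbolic, unstable equilibrium. There is a target $G$ with the following property. For every $\kappa\in(0,Z^*)$ there is a positive non-increasing function $\varphi$ such that $x^*$ is attracting in the model \eqref{eq:decoy}, for any $K>0$ and $\beta\in[0,1)$, whenever Assumptions \ref{a:signal}--\ref{a:net} and \ref{a:step} hold and
\[Z(x^*)<(1-\beta)\kappa,\qquad\alpha_t\le\varphi(s_t)\quad\text{for all }t.\]
Such step sizes exist with $\alpha_0$ arbitrarily small. If the true costs are quadratic, $\varphi$ can be taken constant.
\end{thm}
\begin{proof}
Translate so that $x^*=0$. The field $F(x)=B(x)-x$ is $C^1$ near $0$, with $DF(0)=A$.

\noindent{\bf Step 1}: Transverse coordinates. Let $E$ be the spectral subspace of $A$ for real parts in $(-Z^*,0)$, and let $m=d-\dim E\ge1$. Choose a set $\I$ of $m$ agents whose coordinate vectors span a complement of $E$. The invariant manifold tangent to $E$ is locally a graph $x_\I=h(x_{\I^c})$. For quadratic costs, $F$ is linear near $0$, and we take the manifold to be $E$ and $h$ to be linear. Otherwise we use a cutoff to extend $h$ to a compactly supported $C^1$ map. Put
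\[\xi(x)=x_\I-h(x_{\I^c}).\]
Since $\ker D\xi(0)=E$ is invariant under $A$, there is an $m\times m$ matrix $\bar A$ with $D\xi(0)A=\bar AD\xi(0)$.

Near $0$, the function $D\xi(x)F(x)$ vanishes where $\xi(x)=0$. It is continuously differentiable in $x_\I$, because $D\xi$ does not depend on $x_\I$, and this derivative tends to $\bar A$ as $x\to0$. Thus
\begin{equation}\label{eq:transverse}
D\xi(x)F(x)=\bar A\xi(x)+o(|\xi(x)|)\qquad(x\to0).
\end{equation}
By hyperbolicity, \eqref{eq:threshold} reads $mZ^*-\tr(A|_E)=d$. Since $\tr A=-d$, we obtain
\begin{equation}\label{eq:trace}
\tr\bar A=\tr A-\tr(A|_E)=-mZ^*.
\end{equation}

\noindent{\bf Step 2}: The target. An agent's target cannot depend on its own strategy, so we may change only the off-diagonal entries of $\bar A$. This suffices by Mirsky's theorem \cite{mirsky}, and we include a construction. Let $a_1,\dots,a_m$ be the diagonal of $\bar A$. Let $Q$ have the same diagonal, ones just above it, entries $\chi_1,\dots,\chi_{m-1}$ in the rest of the last row, and zeros elsewhere. Its characteristic polynomial is
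\[\prod_{j\le m}(\lambda-a_j)-\sum_{k<m}\chi_k\prod_{j<k}(\lambda-a_j).\]
The products in the sum form a basis of the polynomials of degree at most $m-2$. By \eqref{eq:trace}, we can choose the $\chi_k$ so that this polynomial is $(\lambda+Z^*)^m$. Define
\[G_\I(x)=B_\I(x)+(Q-\bar A)\xi(x),\qquad G_i(x)=B_i(x)\quad(i\notin\I).\]
The map $G$ is Lipschitz on $\X$. For $i\in\I$, the variable $x_i$ occurs only in the component $\xi_i$, and $Q-\bar A$ has zero diagonal. Hence $G_i$ is independent of $x_i$.

Let $V(x)=G(x)-x$ and $A'=DV(0)$. By \eqref{eq:transverse},
\begin{equation}\label{eq:closed}
V(x)=A'x+o(|x|),\qquad D\xi(x)V(x)=Q\xi(x)+o(|\xi(x)|).
\end{equation}
The matrix $A'$ equals $A$ on $E$ and induces $Q$ on $\R^d/E$. All its eigenvalues therefore have negative real parts.

\noindent{\bf Step 3}: The trajectory. Since $\kappa<Z^*$, there are Euclidean norms $\|\cdot\|$ on $\R^d$ and $\R^m$, and numbers $a,\hat\alpha>0$, such that
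\[\|I+\alpha A'\|\le1-3a\alpha,\qquad\|I+\alpha Q\|\le1-(\kappa+3a)\alpha\qquad(0<\alpha\le\hat\alpha).\]
Let $\varpi$ be the modulus of continuity of $D\xi$. Let $\eta,\varrho\in(0,1]$, to be chosen, and put $r_t=\varrho e^{-\kappa s_t}$. On the event $\{R\le R_0\}$ from the proof of Theorem \ref{thm:one}, we show by induction that
\begin{equation}\label{eq:induct}
\|x^{(t)}\|\le\varrho,\qquad\|\xi(x^{(t)})\|\le r_t.
\end{equation}
For $t=0$ these conditions define a neighborhood of $0$.

Suppose they hold up to time $t$. If $\varrho$ is small, then $Z\le(1-\beta)\kappa$ along the path, so \eqref{eq:weight} holds. Also $B(x^{(t)})$ and $G(x^{(t)})$ are interior to $\X$. The true gradient of agent $i$ vanishes at $B_i$, and $|G_i-B_i|\le C\|\xi\|$. So \eqref{eq:slope} holds with $r=r_t$ and a fixed $C_1$. Under \eqref{eq:strength}, Lemma \ref{lem:capture}(ii) gives
\[x^{(t+1)}=x^{(t)}+\alpha_t\big(V(x^{(t)})+e_t\big),\qquad|e_{t,i}|\le\eta r_t.\]
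This step has length $O(\alpha_t\varrho)$. By \eqref{eq:closed} and a first-order expansion of $\xi$, for $\alpha_t\le\hat\alpha$,
\begin{align*}
\|x^{(t+1)}\|&\le(1-3a\alpha_t)\|x^{(t)}\|+\alpha_t\big(o(1)\|x^{(t)}\|+C_2\eta r_t\big),\\
\|\xi(x^{(t+1)})\|&\le(1-(\kappa+3a)\alpha_t)r_t+\alpha_t\big(o(1)r_t+C_2\eta r_t+C_2\varrho\,\varpi(C_2\alpha_t)\big).
\end{align*}
Here $o(1)$ tends to zero with $\varrho$, and $C_2$ depends only on $G$, $\xi$ and the norms.

First choose $\eta\le a/C_2$. Next choose a positive non-increasing $\varphi\le\hat\alpha$ with
\[C_2\varpi(C_2\varphi(s))\le ae^{-\kappa s}\qquad\text{for all }s\ge0.\]
For quadratic costs $\varpi=0$, so $\varphi\equiv\hat\alpha$ works. Finally take $\varrho$ so small that $o(1)\le a$ and \eqref{eq:strength} holds. Then
\[\|x^{(t+1)}\|\le(1-2a\alpha_t)\|x^{(t)}\|+a\alpha_tr_t\le\varrho,\qquad\|\xi(x^{(t+1)})\|\le(1-\kappa\alpha_t)r_t\le r_{t+1}.\]
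This proves \eqref{eq:induct}. Since $r_t\to0$ and $s_t\to\infty$, the first recursion gives $x^{(t)}\to0$.

It remains to exhibit step sizes. For any $\alpha'\in(0,1)$, define recursively $\alpha_t=\min\{\varphi(s_t),\alpha'e^{-s_t}\}$. This sequence is non-increasing. If $s_t$ were bounded, $\alpha_t$ would be bounded away from zero, which is absurd. Moreover, $\sum_t\alpha_t^2\le\sum_t\alpha_te^{-s_t}\le e\int_0^\infty e^{-s}ds$. So Assumption \ref{a:step} holds.
\end{proof}

By Lemmas \ref{lem:reg} and \ref{lem:capture}, the models in Theorem \ref{thm:sharp} with small $\alpha_0$ satisfy every hypothesis of Theorem \ref{thm:avoid} except the inequality on $Z(x^*)$. Hence $(1-\beta)Z^*$ cannot be replaced by a smaller number at any of these equilibria. We close with three illustrations.

\begin{example}[Better signals destroy convergence]
Let $N$ be odd, $\X_i=[-1,1]$ and $u_i(x,\theta^*)=(x_i+cx_{i+1})^2$, with $c>0$ and indices modulo $N$. The only equilibrium is $0$, because a composition of an odd number of non-increasing maps has at most one fixed point. By Lemma \ref{lem:belief} and $s_t\to\infty$, any limit of $x^{(t)}$ is an equilibrium. The real parts of the eigenvalues of $A$ are $-1-c\cos(2\pi k/N)$.

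For $N=c=3$ they are $-4,\frac12,\frac12$, so $Z^*=1$. Let the false hypothesis be a transaction cost, $g_i=1+K|x_i|$, with $K$ large. Use the signals \eqref{eq:laplace}, the uniform prior of \cite{hlh} and small steps. If $Z<1$, the agents reach the equilibrium from every initial profile with probability at least $1-\delta$. If $Z>1$, then from almost every initial profile their strategies almost surely have no limit. They learn $\theta^*$ in both cases.

For $N=7$ and $c=2$, two eigenvalues have real part in $(-1,0)$, and the threshold is $Z^*=1-\frac45\cos\frac{4\pi}7\approx1.178$.
\end{example}

\begin{example}[Smooth costs and a constraint]
Two agents choose efforts in $[0,1]$, with true costs $\frac12x_i^2-2x_ix_{-i}$. Near the no-effort equilibrium, $B(x)=(2x_2,2x_1)$. This equilibrium is $0$-regular, with eigenvalues $1$ and $-3$, so $Z^*=1$. Suppose the agents also entertain a per-unit fee of any size, $g_i=1+Kx_i$. All costs are now quadratic. The no-effort equilibrium is attracting for $Z(0)<1$, and it is avoided in the sense of Theorem \ref{thm:avoid} for $Z(0)>1$.
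\end{example}

\begin{example}[No dimension-free threshold]
By the construction in Step 2, any $d$ real numbers with sum $-d$ form the spectrum of $J-I$ for some $J$ with zero diagonal. The costs $(x_i-J_ix)^2$ on $[-1,1]^d$ realize this $J$ at the equilibrium $0$. Take one small positive eigenvalue, $d-2$ small negative ones, and one near $-d$. Then $Z^*$ is arbitrarily close to the upper bound $d/2$.
\end{example}

\section{Conclusion}
We showed that under tempered distributed learning, convergence of the beliefs to the truth does not keep the strategies away from unstable equilibria. Avoidance holds when the network divergence exceeds $(1-\beta)Z^*$, where $Z^*$ is determined by the spectrum of the true best-response dynamics. For smooth strongly convex games this threshold is exact when $Z^*=1$, and at every hyperbolic interior equilibrium with scalar strategies. In the remaining cases our results place it between $1-\beta$ and $(1-\beta)Z^*$. We have not determined the behavior at the threshold itself, nor whether Theorem \ref{thm:sharp} holds for non-quadratic games with slowly decreasing step sizes.

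\end{document}
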